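# The Cost of Selecting Sensors in Advance: An Unbounded Adaptivity Gap for Randomized Prediction of the Average

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the prediction of an aggregate of $n$ sensor readings from $k$ of them, when any two readings differ by at most the distance between their sensors in a known metric. Das and Kempe characterized the best deterministic algorithms for the average and the maximum. Their characterization implies that such algorithms lose nothing by selecting all sensors before seeing any reading.

We show that this conclusion does not extend to randomized prediction of the average, even up to constant factors. For every large $k$, we construct a finite metric on which every randomized selection of $K\le k^2$ sensors, with any prediction function, has worst-case expected error $\Omega(1/\sqrt K)$. On the same metric, an adaptive algorithm with $k$ samples has error $O(\log\log k/(\sqrt k\log k))$. The separation is information-theoretic: the network is very large, readings are exact, and computation is unrestricted.

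For the maximum, in contrast, a polynomial-time randomized selection is within a factor of 16 of the best adaptive algorithm on every finite metric.

## 1 Introduction

A sensor network with a limited energy budget must often report an aggregate, such as an average temperature, after reading only a few sensors. The simplest protocol fixes the sensors to be read and collects their values. A more elaborate one lets early readings determine which sensors are read next. This takes extra rounds of communication, so one would like to know whether it buys any accuracy.

Das and Kempe [6] studied the first kind of protocol in a worst-case model. The sensors lie in a metric space, and an adversary chooses readings subject to $|x_i-x_j|\le d(i,j)$. They proved that the best set is an optimal $k$-median for the average, and an optimal $k$-center for the maximum. In both cases, the adversary does best by showing 0 at every sampled sensor. Since the adversary can do so against any deterministic protocol, adaptivity is useless for deterministic algorithms.

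They then proposed selecting the set at random, which can reduce the error substantially. We ask whether a randomly selected set remains competitive with adaptive sampling, and obtain the following two results:

1. For the average, it does not. For every large $k$, there is a finite metric on which adaptivity reduces the optimal worst-case expected error by a factor of $\Omega(\log k/\log\log k)$. On this metric, no selection rule with $k$ samples beats uniform sampling by more than a constant factor.

2. For the maximum or minimum, it does. On every finite metric, an efficiently computable random selection is within a factor of 16 of the best adaptive algorithm with the same budget.

**Remark 1.1** *The first result does not come from restricting the prediction function or from a tight budget. The lower bound allows arbitrary nonlinear predictions and up to $k^2$ samples. Moreover, the adaptive algorithm chooses all but $k^{1/8}$ of its samples in advance.*

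**Remark 1.2** *The metric depends on $k$ and has an enormous number of points. The adaptive algorithm uses exact readings, and we do not bound its running time. The example limits what can be proved for general metrics, and is not meant as a practical protocol.*

Our sensors lie in a high-dimensional Gaussian cloud, and the metric is generated by a large dictionary of nearly orthogonal plane waves. The dictionary is so large that no fixed set of sensors can exploit it: to such a set, a slightly perturbed random dictionary wave looks like a wave with a Gaussian frequency. An adaptive algorithm, however, can identify the wave.

The main difficulty is that a metric admits far more readings than the waves used to define it, including arbitrarily nested maxima and minima of them. We show that *every* valid assignment is determined, up to a small mean-square error, by its correlations with certain tests involving few waves. The algorithm finds these waves, learns an approximation, and samples the residual.

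### 1.1 Related Work

Das and Kempe [7] later studied randomized prediction of the average from one sample. They left open the case of $k$ samples, as well as randomized prediction of the maximum.

Predicting the average amounts to integrating a Lipschitz function. On a cube of fixed dimension, Bakhvalov [2] showed that non-adaptive methods attain the optimal randomized rate. Dereich, Müller-Gronbach and Ritter [8] gave non-adaptive upper bounds and adaptive lower bounds for general measures, without separating the two models. Baran et al. [4] showed that adaptivity helps on easy univariate inputs, whereas we consider the worst case.

Novak [18] asked whether adaptivity can improve the randomized error of a linear problem by more than a constant. Heinrich showed that it can [13], even for computing a mean [14]. The latter is the closest result to ours. Its gap, about $k^{1/4}$, is larger than ours, but its inputs form a ball in a mixed norm, and its hard inputs are supported on one unknown block. Metric constraints cannot impose such sparsity, because half the sum of any number of disjointly supported valid assignments is again valid. We know of no earlier unbounded gap for integrating the class of all 1-Lipschitz functions on a metric space.

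Our proof uses several known ideas. Kunsch, Novak and Wnuk [17] separated adaptive from non-adaptive recovery of vectors from *linear measurements*. Like them, we use a Gaussian mixture for the lower bound, and the search technique of Indyk, Price and Woodruff [15] for the upper bound. Finite differences serve as linear measurements of a gradient in [10]. The reduction to few waves follows the junta theorems of Friedgut [11] and Austin [1], and our quantitative bound rests on a theorem of Kelman et al. [16].

For the maximum, we adapt the nearest-neighbor rounding of Charikar et al. [5]. Bounds on each point's expected distance to a random set of centers were studied by Harris et al. [12].

## 2 Preliminaries and Notation

An assignment $\mathbf x\in\mathbb R^n$ is *valid* if $|x_i-x_j|\le d(i,j)$ for all $i,j$. An *adaptive algorithm* samples sensors sequentially, using its coin flips and the earlier readings, and outputs a measurable function of everything it has seen. It is a *selection algorithm* if the sampled set depends on the coin flips alone.

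The *error* of an algorithm for an aggregate $f$ is $\sup_{\mathbf x\text{ valid}}\mathbb E|\text{output}-f(\mathbf x)|$. We write $R_k(f)$ and $R^{\rm ad}_k(f)$ for the infimum of the error over selection algorithms and adaptive algorithms, respectively, with at most $k$ samples.

Constants in asymptotic notation are absolute. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for $L_p$ norms, and $\gamma$ for the standard Gaussian measure. We use McShane's theorem that a real Lipschitz function extends from a subset of a metric space with the same constant.

We also use the following standard facts about $\gamma$ and its noise operator $\mathsf T_\rho$ (see, e.g., [3]):

$$\operatorname{Var}F\le \mathbb E\|\nabla F\|^2,\qquad \|F-\mathsf T_\rho F\|_2^2\le(1-\rho)\,\mathbb E\|\nabla F\|^2,$$

$$\nabla \mathsf T_\rho F=\rho\,\mathsf T_\rho\nabla F,\qquad \|\mathsf T_\rho F\|_2\le\|F\|_{1+\rho^2}.$$

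The first is the Poincaré inequality, and the last is hypercontractivity. In one dimension, we also have $\mathbb E|F-\mathbb EF|\le\sqrt{\pi/2}\;\mathbb E|F'|$.

For $w:\{\pm1\}^t\to\{0,1\}$, let $\hat w(S)$ denote its Fourier coefficients. Its total influence $I[w]$ is the sum, over all bits, of the probability that flipping the bit changes $w$. Recall that $\sum_S|S|\hat w(S)^2\le I[w]$.

**Theorem 2.1 ([16, Theorem 1.3])** *There is an absolute constant $C$ such that for all such $w$ and all $D\in\mathbb N$,*

$$\sum_{|S|\le D}\hat w(S)^2\log\frac1{\hat w(S)^2}\le C\sum_{|S|\le D}|S|\log(|S|+1)\,\hat w(S)^2+C\,I[w].$$

**Corollary 2.2** *For $D\ge2$, there is a polynomial $P$ of degree at most $D$ with $\sum_S|\hat P(S)|\le D^D$ and $\|w-P\|_2^2=O(I[w]/D)$.*

**Proof.** Keep the terms with $|S|\le D$ and $|\hat w(S)|\ge D^{-D}$. Their absolute values sum to at most $D^D\sum_S\hat w(S)^2\le D^D$. The terms of higher degree have squared mass at most $I[w]/D$. By Theorem 2.1, the other discarded terms have squared mass $O(I[w]\log D)/(2D\log D)$. ■

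## 3 Predicting the Average

**Theorem 3.1** *For every sufficiently large $k$, there is a finite metric space of diameter at most 1 such that*

$$R_K(\mathrm{avg})\ge\frac1{100\sqrt K}\quad\text{for all }1\le K\le k^2,\qquad\text{and}\qquad R_k^{\rm ad}(\mathrm{avg})=O\!\left(\frac{\log\log k}{\sqrt k\,\log k}\right).$$

Uniform sampling has error at most $1/(2\sqrt K)$ on any such space, so the first bound is tight. We first work on $\mathbb R^N$ with the measure $\gamma$, and place finitely many sensors in Section 3.5. Throughout, we set

$$\lambda=e^{-k^4},\quad N=\lceil e^{k^7}\rceil,\quad m=k^{10}N,\quad M=(k^2+1)m,$$

$$\tau=k^{-1/50},\qquad D=\left\lfloor\frac{\log k}{100\log\log k}\right\rfloor,\qquad r=\lceil\log_2k\rceil .$$

Notice that $D^D\le k^{1/100}$.

### 3.1 Constructing the Metric

Partition $\{1,\dots,M\}$ into *classes* $0,1,\dots,k^2$ of size $m$. Let $s_0=1$, and $s_\ell=1+1/(4\sqrt\ell)$ for $\ell\ge1$. The adversary will hide the average by using frequencies of squared length about $s_0$ or $s_K$.

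**Lemma 3.2** *There are vectors $b_1,\dots,b_M\in\mathbb R^N$ with the following properties.*

1. *$|\langle b_i,b_j\rangle|\le\lambda$ for $i\ne j$, and $\big|\|b_j\|^2-s_\ell\big|\le\lambda$ for $j$ in class $\ell$.*
2. *$\sum_j\langle v,b_j\rangle^2\le k^{13}\|v\|^2$ for all $v$.*
3. *Let $j$ be uniform in class $\ell$, and let $\xi\sim\mathcal N(0,\frac{\lambda^2}{4N}I_N)$ be independent of $j$. For every $K\le k^2$ and every $N\times K$ matrix $U$ with orthonormal columns, $\sqrt N\,U^{\top}(b_j+\xi)$ is within total variation distance $1/10$ of $\mathcal N(0,(s_\ell+\lambda^2/4)I_K)$.*

**Proof.** Draw the $b_j$ independently, from $\mathcal N(0,s_\ell I_N/N)$ in class $\ell$. By Bernstein's inequality, property 1 fails with probability at most $2M^2e^{-\Omega(\lambda^2N)}=o(1)$. An $M\times N$ standard Gaussian matrix has norm at most $3\sqrt M$ with probability $1-o(1)$, which gives property 2.

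For property 3, it suffices to treat $K=k^2$. Fix $\ell$ and $U$. The vectors $Y_j=\sqrt NU^\top b_j$ of this class are independent with law $\mathcal N(0,s_\ell I_K)$. Let $\kappa$ be the density of $\mathcal N(0,\lambda^2I_K/4)$. The target density is $p(t)=\mathbb E\,\kappa(t-Y_j)$, and twice the total variation distance is

$$X=\int\Big|\frac1m\sum_j\kappa(t-Y_j)-p(t)\Big|\,dt .$$

The variance of $\kappa(t-Y_j)$ is at most $\|\kappa\|_\infty\,p(t)$. Hence

$$\mathbb EX\le\sqrt{\|\kappa\|_\infty/m}\int\sqrt p\;\le\;(5/\lambda)^{K/2}/\sqrt m=o(1).$$

Changing one $Y_j$ changes $X$ by at most $2/m$, so McDiarmid's inequality gives $\Pr[X>1/10]\le e^{-\Omega(m)}$.

The set of matrices $U$ has a $1/N$-net in Frobenius norm of size at most $(3kN)^{NK}=e^{O(k^9N)}$. Thus, with probability $1-o(1)$, we have $X\le1/10$ for all classes and all net points. Moving $U$ by $1/N$ moves each $Y_j$ by at most $2/\sqrt N$. This changes $X$ by $O(1/(\lambda\sqrt N))=o(1)$. ■

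Fix such vectors. The *phase of wave $j$* at $y\in\mathbb R^N$ is $\theta_j(y)=\langle b_j,y\rangle\bmod 2\pi$. Writing $|t|_{\mathbb T}$ for the distance from $t$ to $2\pi\mathbb Z$, define

$$d(y,y')=\min\Big\{1,\ \max_j|\theta_j(y)-\theta_j(y')|_{\mathbb T}+\lambda\|y-y'\|\Big\}.$$

This is a translation-invariant metric, and $d(y,y')\le2\|y-y'\|$. A *valid field* is a function $F:\mathbb R^N\to\mathbb R$ that is 1-Lipschitz for $d$. We record three facts.

**(F1)** Wherever it exists, the gradient of a valid field lies in

$$\mathcal K=\Big\{\sum_jc_jb_j+e:\ \sum_j|c_j|\le1,\ \|e\|\le\lambda\Big\}.$$

Indeed, its derivative in direction $z$ is at most $\max_j|\langle b_j,z\rangle|+\lambda\|z\|$, which is the support function of $\mathcal K$. All vectors in $\mathcal K$ have norm at most 2.

**(F2)** If $|J|\le e^{k^3}$ and $j\notin J$, the projection of $b_j$ onto $\operatorname{span}\{b_i:i\in J\}$ has norm at most $2\lambda\sqrt{|J|}$. This holds because the Gram matrix of these $b_i$ has all eigenvalues at least $1/2$.

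**(F3)** If $|J|\le e^{k^3}$, the law of $(\theta_j)_{j\in J}$ under $\gamma$ is within total variation distance $O(\lambda|J|)$ of the product of its marginals. Indeed, the correlation matrix of the Gaussians $\langle b_j,y\rangle$ is within $O(\lambda|J|)$ of the identity in Frobenius norm. The relative entropy is therefore $O(\lambda^2|J|^2)$, and Pinsker's inequality applies.

### 3.2 Identifying a Field from Tests

Under $\gamma$, each $\theta_j$ has a density on $[0,2\pi)$ bounded above and below by positive absolute constants. We can therefore write $\theta_j(y)=Q_j(u_j(y))$, where $u_j(y)$ is uniform on $[0,1)$ and the quantile function $Q_j$ is $O(1)$-Lipschitz.

The *digits of wave $j$* are the first $r$ binary digits of $u_j(y)$, written as $\pm1$. A *test* is a product of at most $D$ distinct digits, from any waves. The empty product is included.

We will show that a valid field with small correlation against all tests is small. We begin with the corresponding statement for independent coordinates.

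**Lemma 3.3** *Let $G:[0,1]^J\to[-1,1]$ be $\Lambda$-Lipschitz in the maximum norm, with $\Lambda=O(1)$. Suppose that, under the uniform measure, $|\mathbb E\,G\chi|\le2\tau$ for every product $\chi$ of at most $D$ of the first $r$ digits of the coordinates. Then $\|G\|_2=O(1/D)$.*

**Proof.** Let $\sigma=\|G\|_2$, and assume that $\sigma\ge1/D$. Put $H=\sigma^2G+G^3/3$. Since $\sum_j|\partial_jG|\le\Lambda$ almost everywhere,

$$\sum_j\mathbb E|\partial_jH|\le\Lambda\,\mathbb E[\sigma^2+G^2]=2\Lambda\sigma^2 .$$

Flipping digit $l$ of coordinate $j$ moves that coordinate within a dyadic interval of length $2^{1-l}$. The expected absolute change of $H$ is thus at most $2^{1-l}\,\mathbb E|\partial_jH|$. Summed over all $j$ and all $l\le r$, these changes total at most $4\Lambda\sigma^2$.

By averaging, we can fix all digits beyond the $r$-th so that this bound still holds. Then $G$ becomes a function $g$ on a Boolean cube, with $|g-G|\le\Lambda/k$. Let $w_t=\mathbf 1[g>t]$. The bound on the changes of $H$ says exactly that

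$$\int_{-1}^1(\sigma^2+t^2)\,I[w_t]\,dt\le4\Lambda\sigma^2 .$$

Since $\int_{\mathbb R}dt/(\sigma^2+t^2)=\pi/\sigma$, the Cauchy–Schwarz inequality gives $\int_{-1}^1\sqrt{I[w_t]}\,dt=O(\sqrt\sigma)$.

Now apply Corollary 2.2 to each $w_t$ in the identity $g=-1+\int_{-1}^1w_t\,dt$. We obtain a polynomial $P$ of degree at most $D$ with

$$\sum_S|\hat P(S)|\le1+2D^D,\qquad\|g-P\|_2=O(\sqrt{\sigma/D}).$$

Therefore,

$$\|g\|_2^2=\mathbb E[gP]+\mathbb E[g(g-P)]\le O(D^D\tau)+\|g\|_2\cdot O(\sqrt{\sigma/D}).$$

Here $\|g\|_2=(1+o(1))\sigma$ and $D^D\tau\le k^{-1/100}=o(\sigma^2)$. It follows that $\sigma^2=O(\sigma^{3/2}D^{-1/2})$, which is the claim. ■

**Lemma 3.4** *Let $F$ be a valid field with $|F|\le1$. If $|\mathbb E_\gamma F\chi|\le\tau$ for all tests $\chi$, then $\|F\|_2=O(1/D)$.*

**Proof.** By (F1), write $\nabla F(y)=\sum_jc_j(y)b_j+e(y)$ almost everywhere. Taking the representation of least Euclidean norm makes the coefficients measurable. Let $J=\{j:\mathbb E|c_j|\ge e^{-k^3}\}$, so that $|J|\le e^{k^3}$. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{b_j:j\in J\}$.

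We first show that $F$ essentially depends only on $\Pi y$. Let $\rho=1-k^{-2}$ and $\mathsf T=\mathsf T_\rho$, so that $\|F-\mathsf TF\|_2\le2/k$. Notice that $2/(1+\rho^2)\ge1+k^{-2}$. For $j\notin J$, hypercontractivity and $|c_j|\le1$ give

$$\|\mathsf Tc_j\|_2^2\le(\mathbb E|c_j|)^{2/(1+\rho^2)}\le e^{-k}\,\mathbb E|c_j| .$$

Using Lemma 3.2(1) and $\sum_j|\mathsf Tc_j|\le1$, we get

$$\mathbb E\Big\|\sum_{j\notin J}(\mathsf Tc_j)\,b_j\Big\|^2\le2\sum_{j\notin J}\|\mathsf Tc_j\|_2^2+\lambda\le3e^{-k}.$$

Hence $\mathbb E\|(I-\Pi)\nabla\mathsf TF\|^2=O(e^{-k})$. By the Poincaré inequality on the kernel of $\Pi$, the function $\mathsf TF$ is within $O(e^{-k/2})$ in $L_2$ of a function of $\Pi y$. Consequently,

$$\|F-\mathbb E[F\mid\Pi y]\|_2=O(1/k).\tag{1}$$

Next, we pass from $\Pi y$ to the phases in $J$. By McShane's theorem and truncation, $F(y)=\tilde F(\theta(y),y)$ for some $\tilde F:(\mathbb R/2\pi\mathbb Z)^M\times\mathbb R^N\to[-1,1]$ that is 1-Lipschitz for $\max_j|\theta_j-\theta_j'|_{\mathbb T}+\lambda\|y-y'\|$. With $y^\perp=y-\Pi y$, define for $u\in[0,1]^J$

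$$G(u)=\mathbb E\,\tilde F\big((Q_j(u_j))_{j\in J},\,(\theta_j(y^\perp))_{j\notin J},\,y^\perp\big).$$

This function is $O(1)$-Lipschitz in the maximum norm.

By (F2), replacing $y$ with $y^\perp$ in the phases outside $J$ and in the last argument changes $\tilde F(\theta(y),y)$ by at most $3\lambda\sqrt{|J|}\,\|\Pi y\|$. This quantity has $L_2$ norm $O(\lambda|J|)$. The phases in $J$ are determined by $\Pi y$, which is independent of $y^\perp$. Conditioning on $\Pi y$ and using (1), we obtain

$$\big\|F-G\big((u_j(y))_{j\in J}\big)\big\|_2=O(1/k).$$

By (F3), the argument of $G$ is within total variation distance $O(\lambda|J|)$ of uniform. Thus $G$ satisfies the hypothesis of Lemma 3.3, and the conclusion transfers to $F$. ■

There are far too many tests to estimate them all. The next lemma shows that the waves in a significant test are visible in the gradient.

**Lemma 3.5** *Let $F$ be a valid field with $|F|\le1$, and let the test $\chi$ contain a digit of wave $j$. Then $|\mathbb E F\chi|\le2\,\mathbb E|\langle\nabla F,b_j\rangle|+1/k$.*

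**Proof.** Let $b$ be the component of $b_j$ orthogonal to the vectors of the other waves in $\chi$. By (F2), $\|b-b_j\|\le2\lambda\sqrt D$. Write $y=y_0+t\,b/\|b\|$ with $y_0\perp b$. The digits of the other waves depend only on $y_0$.

Given $y_0$, the variable $\langle b_j,y\rangle$ has law $\mathcal N(\langle b_j-b,y_0\rangle,\|b\|^2)$. The expected total variation distance from its unconditional law is $O(\lambda\sqrt D)$. Unconditionally, any nonempty product of digits of wave $j$ has mean 0. Hence $\mathbb E|\mathbb E_t\chi|=O(\lambda\sqrt D)$, and

$$|\mathbb EF\chi|\le\mathbb E|F-\mathbb E_tF|+\mathbb E|\mathbb E_t\chi|\le\frac{\sqrt{\pi/2}}{\|b\|}\,\mathbb E|\langle\nabla F,b\rangle|+O(\lambda\sqrt D).$$

The coefficient is at most 2, and replacing $b$ with $b_j$ costs another $O(\lambda\sqrt D)$. ■

### 3.3 Finding the Relevant Waves

We first assume access to linear measurements of a gradient. The last step below is the search of [15]. It requires the competing coordinates to have small total energy, so we begin by filtering out the redundancy of the dictionary. Let $\alpha=\tau/6$ and $\eta=M^{-3}$.

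**Lemma 3.6** *There are a finite set $Z\subset\mathbb R^N$ and a randomized adaptive procedure that makes $O(\tau^{-2}\log k)$ queries $z\in Z$ and outputs at most one index, with the following guarantee. Suppose that $v\in\mathcal K$, that $|\langle v,b_{j^*}\rangle|\ge\alpha$, and that each answer is within $\eta$ of $\langle v,z\rangle$. Then the output is $j^*$ with probability $\Omega(\tau^2)$.*

**Proof.** Write $w_j=\langle v,b_j\rangle$. The procedure maintains a set $A$ of candidates. In the analysis, we track $\nu=\sum_{j\in A\setminus\{j^*\}}w_j^2$.

*Filtering.* For uniform $z\in\{\pm1\}^N$, the product $\langle v,z\rangle\langle b_j,z\rangle$ has mean $w_j$ and second moment $O(1)$. Using the same $O(\alpha^{-2}\log k)$ queries for all $j$, the median of means estimates each $w_j$ to within $\alpha/8$, except with probability $k^{-13}$. The errors in the answers add at most $2\eta\sqrt N<\alpha/8$. Let $A$ consist of the indices whose estimate has absolute value at least $3\alpha/4$.

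An index with $|w_j|\le\alpha/2$ enters $A$ with probability at most $k^{-13}$. By Lemma 3.2(2), such indices contribute at most 4 to $\mathbb E\nu$. Writing $v$ as in (F1), we have $|w_j|\le2|c_j|+3\lambda$. The remaining indices thus satisfy $|w_j|\le4|c_j|$, and contribute at most 16. So with probability at least $1/2$, we have $j^*\in A$ and $\nu\le60$.

*Subsampling.* Let $q_0$ be a large absolute constant. Keep each candidate independently with probability $p=\alpha^2/(120q_0^4)$. With probability at least $p/2$, the index $j^*$ survives and $\nu\le\alpha^2q_0^{-4}$.

*Shrinking.* Starting from $q=q_0$, repeat the following round. Give each $j\in A$ an independent random sign $\varepsilon_j$ and an independent uniform label $a_j\in\{1,\dots,\lceil q\rceil\}$. Query

$$\sum_{j\in A}\varepsilon_jb_j\qquad\text{and}\qquad\sum_{j\in A}\varepsilon_ja_jb_j ,$$

obtaining answers $\beta_0$ and $\beta_1$. Keep the candidates whose label is the integer nearest to $\beta_1/\beta_0$ (none if $\beta_0=0$). If $q>M^2$, stop, and output the candidate if it is unique. Otherwise, replace $q$ with $q^{9/8}$.

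There are $O(\log\log M)=O(\log k)$ rounds, and $q\le M^{9/4}$ throughout. In particular, only finitely many queries are possible.

Suppose that a round starts with $j^*\in A$ and $\nu\le\alpha^2q^{-4}$. With exact answers, the quantities $\beta_0-\varepsilon_{j^*}w_{j^*}$ and $\beta_1-a_{j^*}\beta_0$ have second moments at most $\nu$ and $q^2\nu$. Except with probability $128q^{-2}$, both are at most $\alpha/8$ in absolute value, and hence at most $\alpha/4$ with the actual answers. In that case, $|\beta_1/\beta_0-a_{j^*}|\le1/3$, so the correct label is kept.

Every other candidate has this label with probability at most $1/q$. By Markov's inequality, both $\nu$ and $|A|-1$ shrink by a factor of at least $\sqrt q$, except with a further probability of $2q^{-1/2}$. This restores the invariant for $q^{9/8}$, and in the last round it leaves $A=\{j^*\}$. For large $q_0$, the failure probabilities of all rounds sum to at most $1/2$. The overall success probability is at least $p/8$. ■

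We implement the measurements by difference quotients. No single step length works for all valid fields, but a random one does. The proof is a standard square-function argument, in the spirit of [9].

Fix a random vector $W$ with a smooth density supported in the unit ball, and let $F_h(y)=\mathbb E\,F(y+hW)$. If $F$ is valid, then $F_h$ is smooth and valid, and $|F_h-F|\le2h$.

**Lemma 3.7** *There is a finite set $\mathcal H\subset(0,\frac1{2k}]$ such that the following holds for every valid field with $|F|\le1$. For independent $y\sim\gamma$ and uniform $h\in\mathcal H$, with probability at least $1-1/k$,*

$$\left|\frac{F(y+hz)-F(y)}h-\langle\nabla F_h(y),z\rangle\right|\le\frac\eta2\qquad\text{for all }z\in Z.\tag{2}$$

**Proof.** Here, $C_k$ denotes constants that may depend on $k$ and $Z$, but not on $F$. Choose a ball $B$ with $\gamma(B)\ge1-\frac1{2k}$. Multiply $F$ by a fixed smooth, compactly supported function that equals 1 within distance $1+\max_{z\in Z}\|z\|$ of $B$. The product $\phi$ satisfies $\int\|\nabla\phi\|^2dy\le C_k$. For $y\in B$ and $h\le1$, replacing $F$ with $\phi$ does not change (2).

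The expression inside the absolute value is obtained from $\phi$ by the Fourier multiplier

$$\frac{e^{ih\langle\omega,z\rangle}-1}h-i\langle\omega,z\rangle\,\mathbb E\,e^{ih\langle\omega,W\rangle}.$$

Its modulus is at most $C_k\min\{h\|\omega\|^2,1/h\}$, by Taylor expansion and the smoothness of the density of $W$. The squares of these bounds, summed over $h=2^{-1},2^{-2},\dots$, total at most $C_k\|\omega\|^2$.

By Plancherel's theorem, the square of the left side of (2), integrated over $B$ and summed over all $z\in Z$ and all these $h$, is at most $C_k$. The Gaussian density is at most 1. The claim now follows from Markov's inequality if $\mathcal H$ consists of sufficiently many powers of 2. ■

### 3.4 The Adaptive Algorithm

Let $\zeta=\frac\eta4\min\mathcal H$. Suppose that we can evaluate a valid field $F$ with $|F|\le1$ up to an additive error of $\zeta$. The algorithm has three phases.

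1. **Search.** Repeat independently $\lceil\tau^{-4}\rceil$ times: draw $y\sim\gamma$ and a uniform $h\in\mathcal H$, and run the procedure of Lemma 3.6, answering each query $z$ with the measured value of $(F(y+hz)-F(y))/h$. Let $J^*$ be the set of outputs.

2. **Learn.** Evaluate $F$ at $\lfloor k/3\rfloor$ independent Gaussian points. For each test using only waves in $J^*$, estimate $\mathbb EF\chi$ by its empirical mean, rounded to a multiple of $1/k$. For every other test, use the estimate 0. Choose a valid field $F^*$ with $|F^*|\le1$ whose correlations with all tests are within $\tau$ of these estimates. If there is none, let $F^*=0$.

3. **Correct.** Output $\mathbb E_\gamma F^*$ plus the empirical mean of $F-F^*$ at $\lfloor k/3\rfloor$ fresh Gaussian points, with the result truncated to $[-1,1]$.

The rounding leaves finitely many possible lists of estimates, so the choice of $F^*$ for each list can be fixed in advance.

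**Proposition 3.8** *The algorithm estimates $\mathbb E_\gamma F$ with expected error $O(1/(D\sqrt k))$. It uses fewer than $k$ evaluations, of which at most $k^{1/8}$ are adaptive.*

**Proof.** Only the first phase is adaptive, and it uses $O(\tau^{-6}\log k)\le k^{1/8}$ evaluations.

Call a wave *relevant* if it occurs in a test with $|\mathbb EF\chi|>\tau$. Let $j$ be relevant. For each $h\in\mathcal H$, Lemma 3.5 applied to $F_h$ gives $\mathbb E|\langle\nabla F_h,b_j\rangle|\ge\tau/3$. This inner product is at most 3 in absolute value, so $|\langle\nabla F_h(y),b_j\rangle|\ge\alpha$ with probability at least $\tau/18$.

The evaluation errors change a difference quotient by at most $\eta/2$. By Lemmas 3.7 and 3.6, each repetition therefore outputs $j$ with probability at least $(\tau/18-1/k)\cdot\Omega(\tau^2)=\Omega(\tau^3)$. A repetition has at most one output, so there are $O(\tau^{-3})$ relevant waves. The probability that $J^*$ misses one of them is $O(\tau^{-3})\,e^{-\Omega(1/\tau)}\le1/k$.

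At most $2^{r|J^*|}=\exp(O(k^{0.08}\log k))$ tests use only waves in $J^*$. By Hoeffding's inequality, each is estimated to within $\tau$ except with probability $\exp(-\Omega(k^{0.96}))$. If $J^*$ contains all relevant waves, the estimate 0 is within $\tau$ for every other test.

Thus, with probability at least $1-2/k$, the field $F$ is itself an admissible choice of $F^*$. In that case, $(F-F^*)/2$ satisfies the hypotheses of Lemma 3.4, so $\|F-F^*\|_2=O(1/D)$. In all cases, $\|F-F^*\|_2\le2$.

Given $F^*$, the third phase has expected error at most $\|F-F^*\|_2/\sqrt{\lfloor k/3\rfloor}+\zeta$. Taking expectations completes the proof. ■

### 3.5 Placing the Sensors

**Proof of Theorem 3.1.** Every point evaluated by the algorithm is within distance $\max_{z\in Z}\|z\|$ of one of at most $k$ Gaussian points. Hence, there is a fixed ball $B$ containing all of them with probability at least $1-1/k$.

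Choose distinct sensors $y_1,\dots,y_n\in\mathbb R^N$ such that every point of $B$ is within $d$-distance $\zeta$ of a sensor, and

$$\Big|\frac1n\sum_iF(y_i)-\mathbb E_\gamma F\Big|\le k^{-2}\qquad\text{for all valid fields }F.\tag{3}$$

A sequence of independent Gaussian points almost surely has both properties for large $n$. Indeed, it is dense, and its empirical measures converge to $\gamma$ uniformly over uniformly bounded 2-Lipschitz functions. Our metric space consists of these sensors, with the metric $d$.

*The upper bound.* Given a valid assignment, read one sensor and subtract its value from all readings, adding it back to the final output. The shifted assignment extends to a valid field $F$, and $|F|\le1$ because $d\le1$.

Run the algorithm of Section 3.4, answering each evaluation with the reading of the nearest sensor. Inside $B$, these answers are within $\zeta$ of $F$. With probability at least $1-1/k$, the run therefore coincides with one in which evaluations outside $B$ are answered exactly. By Proposition 3.8 and (3), the expected error is $O(1/(D\sqrt k))+O(1/k)$, as claimed.

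*The lower bound.* Fix $K\le k^2$. For $\ell\in\{0,K\}$, the adversary draws $j$ and $\xi$ as in Lemma 3.2(3), conditioned on $\|\xi\|\le\lambda$. This event has probability $1-o(1)$. The readings are the values of

$$F(y)=\tfrac12\cos\langle\omega,y\rangle,\qquad\omega=b_j+\xi .$$

This field is valid, since $|\langle\omega,y-y'\rangle|_{\mathbb T}\le|\theta_j(y)-\theta_j(y')|_{\mathbb T}+\lambda\|y-y'\|$. Its Gaussian mean is $\frac12e^{-\|\omega\|^2/2}$. By (3), the average reading is $\mu_\ell+O(k^{-2})$, where $\mu_\ell=\frac12e^{-s_\ell/2}$. Notice that $\mu_0-\mu_K\ge1/(30\sqrt K)$.

Fix the coin flips of a selection algorithm. Its at most $K$ sensors lie in the column span of some $N\times K$ matrix $U$ with orthonormal columns. All the readings it sees are functions of $U^\top\omega$.

The two Gaussians in Lemma 3.2(3), for $\ell=0$ and $\ell=K$, have variance ratio $1+\delta$ with $0\le\delta\le1/(4\sqrt K)$. Their relative entropy is $\frac K2(\delta-\log(1+\delta))\le1/64$, so their total variation distance is less than $1/10$. The two distributions of the algorithm's observations are thus within $3/10+o(1)\le1/3$ of each other.

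For any output, the distances to $\mu_0$ and $\mu_K$ sum to at least $\mu_0-\mu_K$. The expected errors under the two distributions therefore sum to at least

$$\tfrac23(\mu_0-\mu_K)-O(k^{-2})\ge\frac1{50\sqrt K}.$$

Averaging over the coin flips, we find a valid assignment on which the expected error is at least $1/(100\sqrt K)$. ■

**Corollary 3.9** *On the metric of Theorem 3.1, $R_k(\mathrm{avg})/R_k^{\rm ad}(\mathrm{avg})=\Omega(\log k/\log\log k)$. A selection algorithm needs $\Omega(k(\log k/\log\log k)^2)$ samples to achieve error $R_k^{\rm ad}(\mathrm{avg})$.*

Bakhvalov's argument [2] shows that our analysis of this metric is tight up to the factor $\log\log k$.

**Proposition 3.10** *On the same metric, $R_k^{\rm ad}(\mathrm{avg})=\Omega(1/(\sqrt k\log k))$.*

**Proof.** Let $t=\lceil\log_2 2k\rceil$. For $a\in\{\pm1\}^t$, let $\phi_a=\frac12\min_{j\le t}\max\{0,a_j\sin\theta_j\}$. These valid fields have disjoint supports. Every signed sum of them is valid as well, because some $\sin\theta_j$ has opposite signs on any two supports.

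The phases are symmetric and have bounded densities. For a small constant $c$, we thus have $\Pr[a_j\sin\theta_j\ge c/t]\ge\frac12(1-\frac1{2t})$. By (F3) and (3), each $\phi_a$ has average $\Omega(2^{-t}/t)=\Omega(1/(k\log k))$ over the sensors.

Choose the signs in the sum independently at random. After $k$ readings, at least $k$ signs remain independent and uniform. By symmetry and Khintchine's inequality, the expected error is $\Omega(\sqrt k/(k\log k))$. ■

## 4 Predicting the Maximum or Minimum

No such example exists for the maximum. The minimum is handled by negating the readings.

**Theorem 4.1** *For every finite metric and $1\le k\le n$, a polynomial-time randomized selection algorithm with $k$ samples predicts the maximum with error at most $16\,R_k^{\rm ad}(\max)$.*

**Proof.** The algorithm outputs the largest reading in its sample $S$, so its error is at most $\max_i\mathbb E\,d(i,S)$.

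Order the sensors by the greedy $k$-center rule, always adding a sensor farthest from the previous ones. Let $T_t$ be the first $t$ sensors, and $\Delta_t=\max_id(i,T_t)$. One candidate is $S=T_k$, with error bound $\Delta_k$.

For each $t>k$, we define further candidates. Join each $v\in T_t$ to its nearest neighbor in $T_t$, at distance $r_v$, breaking ties by a fixed order on pairs. The result is a forest, which we properly 2-color. For each color class $T'$ with $|T'|\ge t-k$, let $\beta$ be the least number such that

$$\sum_{v\in T'}\min\{1,\beta/r_v\}=t-k .$$

Using systematic sampling, delete exactly $t-k$ points of $T'$ with these summands as marginal probabilities, and let $S$ be the rest of $T_t$. The nearest neighbor of a deleted point is never deleted. Hence $\mathbb E\,d(v,S)\le\beta$ for $v\in T_t$, and this candidate has error bound $\Delta_t+\beta$. The algorithm uses the candidate with the smallest bound.

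Consider an adaptive algorithm with error $R$, and let $S_0$ be the random set that it samples when all readings are 0. For a sensor $v$ and $h>0$, the assignment $x_i=\max\{0,h-d(i,v)\}$ is valid and has maximum $h$. Whenever $d(v,S_0)\ge h$, the runs on the two assignments coincide, and their errors sum to at least $h$. Therefore,

$$\Pr[d(v,S_0)\ge h]\le2R/h .\tag{4}$$

Let $t\ge k$ be minimal with $\Delta_t\le8R$. If $t=k$, we are done. Otherwise, the greedy order ensures that $r_v\ge\Delta_{t-1}>8R$ for all $v\in T_t$. The open balls of radius $r_v/2$ around these points are disjoint, and $S_0$ meets at most $k$ of them. By (4), $\sum_{v\in T_t}4R/r_v\ge t-k$.

One color class thus satisfies $\sum_{v\in T'}8R/r_v\ge t-k$, with all summands less than 1. It yields a candidate with $\beta\le8R$, whose error bound is at most $16R$. ■

## 5 Conclusions

For deterministic prediction of the average or the maximum, it suffices to select a good set of sensors. With randomization, this remains true for the maximum up to a constant factor. For the average, selecting in advance can lose a factor of $\Omega(\log k/\log\log k)$, however the set is drawn and however its readings are processed.

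The example uses very high dimension and very precise readings. It would be interesting to know how small a network can exhibit a given gap. Our search also takes $O(\log k)$ rounds when its repetitions are run in parallel, and we do not know whether two rounds can achieve the same advantage.

## References

[1] T. Austin. On the failure of concentration for the $\ell_\infty$-ball. *Israel J. Math.*, 211, 2016.

[2] N. S. Bakhvalov. On the approximate calculation of multiple integrals. 1959. English translation in *J. Complexity*, 31, 2015.

[3] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[4] I. Baran, E. Demaine, and D. Katz. Optimally adaptive integration of univariate Lipschitz functions. *Algorithmica*, 50, 2008.

[5] M. Charikar, S. Guha, É. Tardos, and D. Shmoys. A constant-factor approximation algorithm for the $k$-median problem. *J. Computer and System Sciences*, 65, 2002.

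[6] A. Das and D. Kempe. Sensor selection for minimizing worst-case prediction error. In *Proc. IPSN*, 2008.

[7] A. Das and D. Kempe. Estimating the average of a Lipschitz-continuous function from one sample. In *Proc. ESA*, 2010. arXiv:1101.3804.

[8] S. Dereich, T. Müller-Gronbach, and K. Ritter. Infinite-dimensional quadrature and quantization. arXiv:math/0601240, 2006.

[9] J. R. Dorronsoro. A characterization of potential spaces. *Proc. Amer. Math. Soc.*, 95, 1985.

[10] M. Fornasier, K. Schnass, and J. Vybíral. Learning functions of few arbitrary linear parameters in high dimensions. *Found. Comput. Math.*, 12, 2012.

[11] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18, 1998.

[12] D. Harris, S. Li, T. Pensyl, A. Srinivasan, and K. Trinh. Approximation algorithms for stochastic clustering. *J. Machine Learning Research*, 20, 2019.

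[13] S. Heinrich. Randomized complexity of parametric integration and the role of adaption I. Finite dimensional case. arXiv:2306.13471, 2023.

[14] S. Heinrich. Randomized complexity of mean computation and the adaption problem. arXiv:2401.14100, 2024.

[15] P. Indyk, E. Price, and D. Woodruff. On the power of adaptivity in sparse recovery. In *Proc. FOCS*, 2011.

[16] E. Kelman, G. Kindler, N. Lifshitz, D. Minzer, and M. Safra. Towards a proof of the Fourier–Entropy Conjecture? *Geom. Funct. Anal.*, 30, 2020. Theorem numbering as in arXiv:1911.10579.

[17] R. Kunsch, E. Novak, and M. Wnuk. Randomized approximation of summable sequences – adaptive and non-adaptive. arXiv:2308.01705, 2023.

[18] E. Novak. On the power of adaption. *J. Complexity*, 12, 1996.
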